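# Trapdoors for finite-alphabet sparse linear regression with sublinear sparsity and small noise

Claude

*Autonomous unpublished manuscript*

## Abstract

With an i.i.d. Gaussian design and inverse-polynomial noise, all known efficient methods need order $k\log(n/k)$ observations to recover a $k$-sparse signal in dimension $n$, although far fewer can determine it. We show that, for finite-alphabet signals, this barrier can be removed by a change of the design that no efficient test detects. Assuming that Learning With Errors (LWE) is hard, we generate a matrix that is computationally indistinguishable from an i.i.d. Gaussian one, together with a key.

Let $k=n^\alpha$ with $0<\alpha<1$. From $m=\delta k$ observations, for any $\delta>0$, the key gives exact recovery in polynomial time at noise variance $n^{-\beta}$, for a large enough constant $\beta$. For integer alphabets, $\beta>\alpha+2(1-\alpha)/\delta$ suffices and decoding takes nearly linear time in $k$, while every decoder needs $\beta\ge 2(1-\alpha)/\delta$. For integer alphabets and signal-to-noise ratios between $n^{\omega(1)}$ and $\exp(k^c)$, for a constant $c>0$, the decoder attains the exact information-theoretic threshold, assuming LWE with subexponential moduli.

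When $m$ is proportional to $n$, no hardness assumption is needed: a typical Gaussian matrix has a key for all bounded integer signals at small enough inverse-polynomial noise.

## 1. Introduction

Recovering a sparse vector from noisy linear observations is a basic task in compressed sensing, variable selection and multiple-access communication. Truong (2023) studied it for finite-alphabet signals with about $k=n^\alpha$ nonzero entries, a Gaussian design, and only $m=\delta k$ observations. The aim was to identify the fundamental limit and to reach it by an efficient algorithm.

The support alone has entropy about $k\log(n/k)$, so accurate recovery from $\delta k$ observations requires order $\log n$ nats from each of them. This rules out the noise levels $\Delta_n=\Omega(1)$ of Truong's main theorem. With polynomially small noise the information can be present, but the known efficient algorithms still require order $k\log(n/k)$ observations. Designs that do better have a visible structure, such as bands, many zeros or Vandermonde columns.

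In this work we ask whether a design that is easy to decode has to look different from a Gaussian one. For finite alphabets, small noise and a standard cryptographic assumption, the answer is no.

### 1.1 Related Papers

For binary signals with $k=o(\sqrt n)$ and a large enough signal-to-noise ratio, Reeves et al. (2019) located an all-or-nothing transition at
$$m^*=\frac{2k\log(n/k)}{\log(1+\mathrm{snr})}. \tag{1}$$
Luneau et al. (2020) treated generalized linear models in part of the sublinear range.

The thresholds of the Lasso (Wainwright, 2009) and of approximate message passing (AMP; Takeuchi, 2024) have order $k\log(n/k)$ when $k=n^\alpha$. Gamarnik and Zadik (2022) and Bandeira et al. (2022) give evidence that the gap to (1) is inherent. Lattice reduction needs fewer observations, but its guarantees require exponentially small noise (Gamarnik and Zadik, 2018). Gupte et al. (2024) derive hardness from lattice problems, including for nearly isotropic Gaussian designs in a regime where the signal is not identifiable. Structured designs can avoid such gaps, by algebraic decoding (Akçakaya and Tarokh, 2008) or spatial coupling (Donoho et al., 2013).

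Our tools come from cryptography. Hiding a parity-check matrix goes back to Niederreiter (1986). Multiplying an input by an LWE encryption of a decodable matrix is the idea behind the trapdoor functions of Peikert and Waters (2008). Our block form is that of Micciancio and Peikert (2012). Fleischhacker et al. (2023) compress encrypted sparse vectors by linear sketches.

The passage from uniform residues to Gaussian variables rests on the smoothing argument of Micciancio and Regev (2007). Gupte et al. (2022) used it to relate LWE to the continuous LWE problem of Bruna et al. (2021). Gaussian-looking samples with hidden structure have been used for encryption (Bogdanov et al., 2022) and for backdoors in classifiers (Goldwasser et al., 2022). Vaikuntanathan and Zamir (2025) use trapdoored matrices to accelerate multiplication.

We claim none of these devices. What we add is their consequence for the sample complexity of sparse regression, together with a construction whose rate is high enough to attain (1) at superpolynomial signal-to-noise ratios.

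### 1.2 Contributions

We use the model of Truong (2023) and allow the design to be generated together with a key.

- Under LWE with polynomial moduli, we obtain exact polynomial-time recovery from $\delta k$ observations with a design indistinguishable from Gaussian. This holds for every $\alpha\in(0,1)$, every $\delta>0$ and every finite alphabet, at small enough inverse-polynomial noise. For integer alphabets, the noise exponent is within an additive $\alpha$ of the best possible.
- For integer alphabets and a range of superpolynomial signal-to-noise ratios, the threshold for keyed polynomial-time recovery is exactly (1), under LWE with subexponential moduli.
- For $m=\delta n$ and noise variance at most $n^{-\beta}$ with $\beta>3+2/\delta$, we prove unconditionally that a typical Gaussian matrix has a key for all bounded integer signals.

### 1.3 Paper Organization

Section 2 gives the model and the hardness assumptions. Section 3 states the main results and proves the converse bound. Section 4 presents the algorithms and proves achievability. Section 5 evaluates the thresholds. Two lemmas are proved in the appendices.

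## 2. Problem Settings

### 2.1 Problem settings

We observe
$$\mathbf Y=\mathbf A\mathbf S+\sqrt{\Delta_n}\,\mathbf W,\qquad \mathbf A\in\mathbb R^{m\times n},\quad m\le n,$$
where $\mathbf A,\mathbf S,\mathbf W$ are independent. Unless stated otherwise, the following hold.

1. The entries of $\mathbf S$ are i.i.d. Each is zero with probability $1-k/n$ and is otherwise drawn from $P_0$. Here $k=n^\alpha$ and $0<\alpha<1$.
2. The fixed law $P_0$ has $N$ atoms, all nonzero and of absolute value at most an integer $s_{\max}$.
3. $\mathbf W\sim\mathcal N(0,\mathbf I_m)$.

The *Gaussian design* has i.i.d. $\mathcal N(0,1/m)$ entries. We put
$$\sigma=\sqrt{m\Delta_n},\qquad \mathrm{snr}=k/\sigma^2 .$$

A random matrix is *pseudo-Gaussian* if every family of polynomial-size circuits accepts it and the Gaussian design with probabilities that differ by $n^{-\omega(1)}$.

We say that *keyed recovery is achievable* if there are a polynomial-time generator of pairs $(\mathbf A,\mathsf{key})$ and a polynomial-time decoder with two properties. First, $\mathbf A$ is pseudo-Gaussian. Second, the decoder maps $(\mathsf{key},\mathbf Y)$ to $\mathbf S$ with probability $1-n^{-\omega(1)}$. The generator is independent of $(\mathbf S,\mathbf W)$.

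Let $\chi_d$ be the law of an $\mathcal N(0,d)$ variable rounded to the nearest integer. The LWE problem with dimension $d$, prime modulus $q$ and $n$ samples is to distinguish
$$(\mathbf C,\ \mathbf r^{\top}\mathbf C+\mathbf e^{\top}\bmod q) \tag{2}$$
from a uniform pair. Here $\mathbf C$ is uniform on $\mathbb Z_q^{d\times n}$, and $\mathbf r,\mathbf e$ have i.i.d. $\chi_d$ entries.

**Assumption LWE.** For every constant $K$, circuits of size $d^K$ have distinguishing advantage $d^{-\omega(1)}$, uniformly over $n\le d^K$ and primes $q\le d^K$.

**Assumption LWE$_\kappa$** (for some $0<\kappa<1$). The same holds for all primes $q\le\exp(d^\kappa)$.

Drawing $\mathbf r$ from the error law is no easier than drawing it uniformly (Applebaum et al., 2009). An efficient distinguisher would give quantum algorithms that approximate the worst-case lattice problems GapSVP and SIVP within a factor $q\cdot\mathrm{poly}(d)$ (Regev, 2009; Peikert et al., 2017).

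### 2.2 Notations

Logarithms are natural. A quantity is *negligible* if it is $n^{-\omega(1)}$. An event has *overwhelming probability* if its complement has negligible probability. We write $\lfloor x\rceil$ for the nearest integer, $\varphi$ for the standard normal density, and $\mathrm{Ent}$ for Shannon entropy. Asymptotic inequalities are asserted for all large $n$.

Algorithms read polynomially many digits of each real input, including the atoms of $P_0$. We describe sampling in exact arithmetic. The continuous variables that we sample have densities at most $\exp(\mathrm{poly}(n))$, so carrying polynomially many extra digits changes the law of the digits read by a negligible amount. Running times refer to a random-access machine.

## 3. Fundamental Limits

**Theorem 1.**

**(a)** *Assume LWE. Let $P_0$ be integer-valued, $m=\lfloor\delta k\rfloor$ with $\delta>0$, and $\Delta_n\le n^{-\beta}$, where*
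$$\beta>\alpha+\frac{2(1-\alpha)}{\delta}.$$
*Then keyed recovery is achievable. For any fixed $\gamma>0$, the decoder can be made to run in time $O(k^{1+\gamma})$.*

**(b)** *Assume LWE. Let $P_0$ have $N$ arbitrary real atoms, and let $m=\lfloor\delta k\rfloor$ with $\delta>0$. Keyed recovery is achievable if $\Delta_n\le n^{-\beta}$ with $\beta=2(N+1)(\lceil4/\delta\rceil+5)$.*

**(c)** *Assume LWE$_\kappa$. Let $P_0$ be integer-valued, and suppose that*
$$\frac{\log\mathrm{snr}}{\log n}\to\infty,\qquad \log\mathrm{snr}\le k^{\kappa/2}.$$
*For every fixed $\varepsilon>0$, keyed recovery is achievable if $m\ge(1+\varepsilon)m^*$. If $m\le(1-\varepsilon)m^*$, it is impossible even with unlimited decoding time.*

When $m$ is proportional to $n$, the design can be exactly Gaussian.

**Theorem 2.** *Let $m=\lfloor\delta n\rfloor$ with $0<\delta\le1$, and let $\Delta_n\le n^{-\beta}$ with $\beta>3+2/\delta$. With overwhelming probability, the Gaussian design $\mathbf A$ has a key with the following property. For every $\mathbf s\in\mathbb Z^n$ with $\|\mathbf s\|_\infty\le s_{\max}$ and every $\mathbf w$ with $\|\mathbf w\|_\infty\le\log n$, the key recovers $\mathbf s$ from $\mathbf A\mathbf s+\sqrt{\Delta_n}\,\mathbf w$ in $O(n^2)$ arithmetic operations.*

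*A matrix within negligible total variation distance of the Gaussian design can be sampled together with such a key in polynomial time.*

**Remark 3.** We comment on the scope of these results.

- Theorem 1 gives no algorithm for a Gaussian matrix supplied without a key. We also do not prove that this keyless problem is hard.
- In parts (a) and (c), our decoder extracts about $\frac12\log(\mathrm{snr}/k)$ nats per observation, whereas Lemma 5 allows $\frac12\log\mathrm{snr}$. This difference is the additive $\alpha$ in (a), and it is of lower order in (c). We do not know whether it can be removed.
- The method does not cover continuous amplitudes or $\mathrm{snr}\le k$.
- For $\pm1$ signals and small $\delta$, Theorem 2 applies in the region where AMP fails (Barbier et al., 2019). Its existence statement is close to known ideas in integer-forcing receivers (Zhan et al., 2014) and lattice decoding with preprocessing (Liu et al., 2006). Its proof needs $\log(1/\Delta_n)$ to be at least of order $n/m$, which is why we use LWE for sublinear $m$.

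Theorem 1 limits what efficiently checkable properties of a design, such as its spectrum, coherence or behavior under AMP, can say about the difficulty of decoding. Part (ii) below is a barrier of the kind introduced by Razborov and Rudich (1997).

**Corollary 4.** *Under the hypotheses of any achievability statement in Theorem 1, the following hold.*

*(i) Every polynomial-size estimator that sees only $(\mathbf A,\mathbf Y)$ and takes values in $[-s_{\max},s_{\max}]^n$ has the same mean-square error under the keyed and Gaussian designs, up to a negligible term.*

*(ii) Let $\mathcal P_n$ be a property of matrices that polynomial-size circuits decide and that the Gaussian design has with probability at least $n^{-O(1)}$. For large $n$, some matrix with this property has a polynomial-size decoder with error probability at most $1/n$.*

**Proof.** For (i), consider the test that draws $\mathbf S,\mathbf W$, runs the estimator, and accepts with probability $\|\mathbf S-\hat{\mathbf S}\|^2/(4ns_{\max}^2)$. Its advantage is negligible.

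For (ii), the keyed design has property $\mathcal P_n$ with probability at least $n^{-O(1)}$. By Markov's inequality, its conditional decoding error exceeds $1/n$ with only negligible probability. Hence some outcome has the property and small error. We hard-wire its key. ∎

The converse is the usual capacity argument, which we give for completeness.

**Lemma 5.** *Let $\mathbf A$ be Gaussian or pseudo-Gaussian. If some function $\hat{\mathbf S}$ of $(\mathbf A,\mathsf{key},\mathbf Y)$ satisfies $\mathbb E\|\mathbf S-\hat{\mathbf S}\|^2=o(k)$, then*
$$\frac m2\log\big(1+2s_{\max}^2\,\mathrm{snr}\big)\ge(1-o(1))\,k\log(n/k).$$
*In particular, if $m=\lfloor\delta k\rfloor$ and $\Delta_n=n^{-\beta}$, then $\beta\ge2(1-\alpha)/\delta$.*

**Proof.** The Frobenius norm can be approximated efficiently, so $\|\mathbf A\|_F^2\le2n$ with probability $1-o(1)$. We can therefore fix a value of $(\mathbf A,\mathsf{key})$ that satisfies this bound and has conditional mean-square error $o(k)$.

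Round each $\hat S_j$ to the nearest possible value of $S_j$. The expected number of wrong entries is $\theta k$, with $\theta\to0$. Let $h_2$ be the binary entropy function. Fano's inequality for each coordinate and concavity give
$$\mathrm{Ent}(\mathbf S\mid\mathbf Y)\le nh_2(\theta k/n)+\theta k\log N=o(k\log(n/k)).$$
On the other hand, $\mathrm{Ent}(\mathbf S)\ge k\log(n/k)$.

The Gaussian law maximizes entropy at a given variance, so
$$I(\mathbf S;\mathbf Y)\le\frac12\sum_{i=1}^m\log\Big(1+\frac{\mathrm{Var}((\mathbf A\mathbf S)_i)}{\Delta_n}\Big)\le\frac m2\log\Big(1+\frac{\|\mathbf A\|_F^2\,\mathrm{Var}(S_1)}{m\Delta_n}\Big).$$
Since $\mathrm{Var}(S_1)\le s_{\max}^2k/n$, the claim follows. ∎

A decoder with negligible error probability has mean-square error $o(k)$ once its output is clipped. Lemma 5 therefore proves the impossibility statement of Theorem 1(c).

## 4. Algorithm and performance guarantee

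We store an encrypted integer matrix $\mathbf H$ in the low-order digits of the design. Multiplication by an integer signal respects these digits, so the observations contain an encryption of $\mathbf H\mathbf s$. The key removes the encryption, and an algebraic decoder finds $\mathbf s$.

Set $h=1/\log n$. For $f\in[0,1)$, let $\mathcal D_f$ be the law on $h(\mathbb Z+f)$ that gives the point $x$ a mass proportional to $\varphi(x)$.

> **Algorithm 1: generating the design.**
>
> **Input:** $d<m$, an integer $p\ge2$, a prime $q$, a matrix $\mathbf H\in\mathbb Z^{(m-d)\times n}$, and efficiently samplable laws $\mu_R,\mu_E$ on $\mathbb Z$.
>
> 1. Draw $\mathbf C$ uniformly from $\{0,\dots,q-1\}^{d\times n}$. Draw $\mathbf R\in\mathbb Z^{(m-d)\times d}$ and $\mathbf E\in\mathbb Z^{(m-d)\times n}$ with i.i.d. entries from $\mu_R$ and $\mu_E$. Put $\mathbf M=\mathbf R\mathbf C+\mathbf E\bmod q$.
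> 2. Draw $\mathbf D_1,\mathbf D_2$ with i.i.d. entries uniform on $[0,1)$, and put
> $$\mathbf F=\begin{pmatrix}(\mathbf C+\mathbf D_1)/q\\ (\mathbf M+\mathbf D_2)/q+\mathbf H/p\end{pmatrix}\bmod1 .$$
> 3. Given $\mathbf F$, draw $G_{ij}\sim\mathcal D_{F_{ij}}$ independently.
>
> **Output:** $\mathbf A=\mathbf G/\sqrt m$ and $\mathbf R$.

> **Algorithm 2: reading the observations.**
>
> **Input:** $\mathbf y\in\mathbb R^m$ and $\mathbf R$.
>
> 1. Split $\sqrt m\,\mathbf y/h$ into its first $d$ entries $\mathbf v_1$ and its remaining entries $\mathbf v_2$.
>
> **Output:** $\lfloor p(\mathbf v_2-\mathbf R\mathbf v_1)\rceil\bmod p$.

The key consists of $\mathbf R$ and a description of $\mathbf H$. If $\mathbf H$ has fewer than $m-d$ rows, we append zero rows.

**Lemma 6.** *Suppose that a test distinguishes the matrix of Algorithm 1 from the Gaussian design with advantage $a$. Then another test distinguishes (2), with $\mathbf r\sim\mu_R^{\otimes d}$ and $\mathbf e\sim\mu_E^{\otimes n}$, from uniform with advantage at least $(a-n^{-\omega(1)})/m$. It uses one call to the first test and $\mathrm{poly}(n,\log p,\log q)$ further operations.*

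*Moreover, $\max_{ij}|G_{ij}|\le\log n$ with overwhelming probability.*

**Proof.** See Appendix A. ∎

The next lemma is deterministic, so it allows adversarial noise.

**Lemma 7.** *Suppose that the entries of $\mathbf R$ and $\mathbf E$ have absolute values at most $\Gamma\ge1$ and $B$, respectively. Let $\mathbf s\in\mathbb Z^n$ and $\mathbf y\in\mathbb R^m$ satisfy*
$$(B+2d\Gamma)\|\mathbf s\|_1<\frac q{4p},\qquad \sqrt m\,\|\mathbf y-\mathbf A\mathbf s\|_\infty\le\frac1{8pd\Gamma\log n}. \tag{3}$$
*Then Algorithm 2 returns $\mathbf H\mathbf s\bmod p$.*

**Proof.** Put $\boldsymbol\zeta=\sqrt m(\mathbf y-\mathbf A\mathbf s)$, and split it into $\boldsymbol\zeta_1,\boldsymbol\zeta_2$ as in Algorithm 2. We have $\mathbf G/h\equiv\mathbf F\pmod1$, and both $\mathbf s$ and $\mathbf R$ are integral. The terms $\mathbf R\mathbf C\mathbf s/q$ therefore cancel, leaving
$$\mathbf v_2-\mathbf R\mathbf v_1\equiv\frac{\mathbf H\mathbf s}p+\frac{(\mathbf E+\mathbf D_2-\mathbf R\mathbf D_1)\mathbf s}q+\frac{\boldsymbol\zeta_2-\mathbf R\boldsymbol\zeta_1}h\pmod1 .$$
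Each entry of the second term has absolute value at most $(B+1+d\Gamma)\|\mathbf s\|_1/q<1/(4p)$. Each entry of the third has absolute value at most $2d\Gamma\|\boldsymbol\zeta\|_\infty\log n\le1/(4p)$. After multiplication by $p$, rounding removes both. ∎

We use the following classical fact about Reed–Solomon decoding with errors and erasures (Berlekamp, 1968, 1970).

**Lemma 8.** *Let $\mathbb F$ be a finite field of characteristic $p_0$. Let $(u_\xi)$ be a vector over $\mathbb F$ indexed by nonzero elements $\xi\in\mathbb F$. Suppose that it has at most $b$ nonzero entries outside a given set of at most $e$ indices. Then the sums $\sum_\xi\xi^iu_\xi$, for $0\le i<e+2b$, determine the vector. Its nonzero entries can be listed in time polynomial in $e+b$, $p_0$ and $\log|\mathbb F|$.*

A direct use of Lemma 8 costs about $2k\log n$ nats. To attain (1), we need a code whose cost matches the entropy $k\log(n/k)$.

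**Lemma 9.** *Let $k'=k+k^{2/3}$, and let $p\ge n^{c}$ be an integer, where $c>0$ is fixed. One can sample in time $\mathrm{poly}(n,\log p)$ an integer matrix $\mathbf H$ with $n$ columns and at most*
$$(1+o(1))\frac{k\log(n/k)}{\log p}+1 \tag{4}$$
*rows that has the following property. Each fixed $\mathbf s\in\mathbb Z^n$ with $\|\mathbf s\|_0\le k'$ and $\|\mathbf s\|_\infty\le s_{\max}$ is recovered from $\mathbf H\mathbf s\bmod p$ with overwhelming probability, uniformly in $\mathbf s$. Decoding uses $kn^{o(1)}$ operations on integers of $O(\log p)$ bits.*

**Proof.** See Appendix B. ∎

**Proof of achievability in Theorem 1(a) and (c).** In both cases we will choose $d$ with $n^{\Omega(1)}\le d=o(m)$. Take $\mu_R=\mu_E=\chi_d$ and
$$p=\Big\lfloor\frac1{8d^2\sigma\log^2n}\Big\rfloor .$$
Let $q$ be a prime in $[pn^4,2pn^4]$, and let $\mathbf H$ be given by Lemma 9.

With overwhelming probability, all entries of $\mathbf R$ and $\mathbf E$ are at most $d$ in absolute value, $\|\mathbf W\|_\infty\le\log n$, and $\|\mathbf S\|_0\le k'$. On this event, (3) holds with $\Gamma=B=d$. Indeed, the left side of its first inequality is $O(n^3)$, and its second inequality follows from the definition of $p$. Lemmas 7 and 9 then recover $\mathbf S$.

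By Lemma 6, the design is pseudo-Gaussian whenever the LWE assumption covers $(d,q)$. It remains to check this, to check that $p\ge n^{\Omega(1)}$, and to check that (4) is at most $m-d$.

*Part (a).* Smaller noise only helps in (3), so we choose the parameters for $\Delta_n=n^{-\beta}$. Choose $0<c<\alpha\min\{1,\gamma\}$ so small that
$$\delta\Big(\frac{\beta-\alpha}2-2c\Big)>1-\alpha,$$
and put $d=\lceil n^c\rceil$. Then
$$\log p=\Big(\frac{\beta-\alpha}2-2c+o(1)\Big)\log n .$$
Hence $p\ge n^{\Omega(1)}$, and (4) is at most $\delta'k$ for some $\delta'<\delta$. This is less than $m-d$. Both $q$ and $n$ are polynomial in $d$, so LWE applies.

Algorithm 2 uses $O(md)$ operations on numbers of $O(\log n)$ bits. The total decoding time is $kn^{c+o(1)}=O(k^{1+\gamma})$.

*Part (c).* Put $d=\lceil\sqrt k\rceil$. Since $m\ge m^*\ge k^{1-\kappa/2}$, we have $d=o(m)$. Since $1/\sigma=\sqrt{\mathrm{snr}/k}$,
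$$\log p=\tfrac12\log\mathrm{snr}-O(\log n)=\big(\tfrac12+o(1)\big)\log(1+\mathrm{snr}).$$
Thus $p\ge n$, and (4) equals $(1+o(1))m^*$, which is less than $m-d$. Finally,
$$\log q\le\tfrac12k^{\kappa/2}+O(\log n)\le d^\kappa,$$
so LWE$_\kappa$ applies. ∎

**Proof of Theorem 1(b).** Let $a_1,\dots,a_N$ be the atoms of $P_0$, and let $a_0=0$. After multiplying $\mathbf Y$ by a constant, we may assume that these numbers differ pairwise by at least $1$ and that $\Delta_n=O(n^{-\beta})$. Put $t=\lceil4/\delta\rceil$ and $d=\lceil\sqrt k\rceil$.

By Dirichlet's approximation theorem, there are integers $T$ and $z_0=0,z_1,\dots,z_N$ such that
$$1\le T\le n^{N(t+5)},\qquad |Ta_i-z_i|\le2n^{-t-5}.$$
They can be found by search in polynomial time, and the factor $2$ leaves room for finite precision. The $z_i$ are distinct and polynomially bounded. Let $\mathbf Z\in\mathbb Z^n$ be obtained from $\mathbf S$ by replacing each $a_i$ with $z_i$.

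Only $O(1)$ primes larger than $n$ divide a difference $z_i-z_j$ with $i\ne j$. Choose $t$ other primes $p_1,\dots,p_t$ in $(n,2n)$, and let $p$ be their product.

Split the coordinates into $t$ groups of nearly equal size. With overwhelming probability, each group contains at most $b=\lceil3k/(2t)\rceil$ nonzero entries. For $j$ in group $l$ and $0\le i<2b$, use the Chinese remainder theorem to choose
$$H_{ij}\equiv j^i\pmod{p_l},\qquad H_{ij}\equiv0\pmod{p/p_l}.$$
This matrix has $2b\le\frac34\delta k+2\le m-d$ rows. By Lemma 8, the vector $\mathbf H\mathbf Z\bmod p$ yields the entries of $\mathbf Z$ in group $l$ modulo $p_l$, in polynomial time. By the choice of the primes, these residues determine $\mathbf S$.

Run Algorithm 1 with $\mu_R=\mu_E=\chi_d$ and a polynomially bounded prime $q>12pd^2n\max_i|z_i|$. The design is pseudo-Gaussian by Lemma 6 and LWE. With overwhelming probability, the first inequality of (3) holds for $\mathbf Z$ with $\Gamma=B=d$.

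Apply Algorithm 2 to $T\mathbf Y$. With overwhelming probability,
$$\sqrt m\,\|T\mathbf Y-\mathbf A\mathbf Z\|_\infty\le\|\mathbf G(T\mathbf S-\mathbf Z)\|_\infty+T\sigma\|\mathbf W\|_\infty=O(n^{-t-4}\log n).$$
Here we used the entry bound of Lemma 6 and the value of $\beta$. Since $1/(8pd^2\log n)\ge n^{-t-2}$, the second inequality of (3) also holds. Lemma 7 completes the proof. ∎

**Proof of Theorem 2.** Choose an integer $t>1/\delta$ and a real number $g$ with
$$\frac1{\delta-1/t}<g<\frac{\beta-3}2 .$$
Set
$$d=m-\lceil n/t\rceil,\qquad p=(2s_{\max}+1)^t,\qquad \Gamma=\lceil n^g\rceil,\qquad B=d\Gamma .$$
Let each row of $\mathbf H$ treat a separate group of at most $t$ coordinates as digits in the balanced base $2s_{\max}+1$. Then $\|\mathbf H\mathbf s\|_\infty<p/2$, and $\mathbf s$ can be read from $\mathbf H\mathbf s\bmod p$.

Let $\mu_R$ and $\mu_E$ be uniform on $\{-\Gamma,\dots,\Gamma\}$ and $\{-B,\dots,B\}$. Choose a prime $q$ with
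$$12pns_{\max}B<q\le24pns_{\max}B .$$
The first inequality of (3) holds for every admissible $\mathbf s$. The second holds for every admissible $\mathbf w$, because
$$8pd\Gamma\sigma\log^2n\le n^{3/2+g-\beta/2+o(1)}\to0 .$$
So every output of Algorithm 1 has a key with the stated property.

It remains to compare this output with the Gaussian design. We use the standard leftover hash calculation. Take two independent copies $(\mathbf r,\mathbf e)$ and $(\mathbf r',\mathbf e')$. If $\mathbf r\ne\mathbf r'$, then $(\mathbf r-\mathbf r')^\top\mathbf C$ is uniform modulo $q$, because $q>2\Gamma$ is prime. If $\mathbf r=\mathbf r'$, the two copies give the same value in (2) only when $\mathbf e=\mathbf e'$, because $q>2B$. The collision probability, averaged over $\mathbf C$, is therefore at most
$$q^{-n}+(2\Gamma+1)^{-d}(2B+1)^{-n}.$$

By the Cauchy–Schwarz inequality, the total variation distance of (2) from uniform is at most
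$$\frac12\Big(\frac{q^n}{(2\Gamma+1)^d(2B+1)^n}\Big)^{1/2}\le\frac12\Big(\frac{(12pns_{\max})^n}{n^{gd}}\Big)^{1/2}.$$
This is negligible, since $gd/n\to g(\delta-1/t)>1$.

Lemma 6, applied to arbitrary tests, now shows that the output is within negligible total variation distance of the Gaussian design. With overwhelming probability, a Gaussian matrix thus belongs to the set of possible outputs, and so it has a key. ∎

## 5. Numerical Evaluations

The table evaluates Lemma 5 and Theorem 1(a) for integer alphabets, with $m=\delta n^\alpha$ and $\Delta_n=n^{-\beta}$. Its entries are values of the asymptotic formulas, not simulation results. The last column is $\beta/(\beta-\alpha)$ at the keyed threshold. It is the ratio of our number of observations to the lower bound at the same noise level.

| $\alpha$ | $\delta$ | Necessary: $\beta\ge$ | Sufficient under LWE: $\beta>$ | Ratio |
|---|---|---|---|---|
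| 0.2 | 0.5 | 3.2 | 3.4 | 1.06 |
| 0.5 | 0.5 | 2 | 2.5 | 1.25 |
| 0.8 | 0.5 | 0.8 | 1.6 | 2 |
| 0.5 | 0.1 | 10 | 10.5 | 1.05 |

The ratio tends to $1$ as $\alpha\to0$ or $\delta\to0$. For a method that needs order $k\log(n/k)$ observations, the corresponding ratio grows like $\log n$.

## Appendix A. Proof of Lemma 6

By Poisson summation,
$$\Theta(f):=h\sum_{z\in\mathbb Z}\varphi(h(z+f))=1+2\sum_{j\ge1}e^{-2\pi^2j^2/h^2}\cos(2\pi jf).$$
Since $h=1/\log n$, the quantity $\sup_f|\Theta(f)-1|$ is negligible.

If $f$ is uniform on $[0,1)$ and $X\sim\mathcal D_f$, then $X$ has density $\varphi(x)/\Theta(x/h)$. Its total variation distance from $\mathcal N(0,1)$ is thus negligible. There are at most $n^2$ entries, so a uniform $\mathbf F$ produces a matrix within negligible distance of the Gaussian design.

For $0\le i\le m-d$, let $\mathcal H_i$ be the law of $\mathbf A$ when the first $i$ rows of $\mathbf M$ are replaced by independent uniform rows. Then $\mathcal H_0$ is the law generated by Algorithm 1. Under $\mathcal H_{m-d}$, the matrix $\mathbf F$ is uniform, because adding $\mathbf H/p$ modulo $1$ preserves the uniform law. Hence, for some $i$, the given test separates $\mathcal H_{i-1}$ from $\mathcal H_i$ with advantage at least $(a-n^{-\omega(1)})/m$.

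Given a challenge $(\mathbf C,\mathbf b^\top)$, use $\mathbf b^\top$ as row $i$ of $\mathbf M$. Draw the earlier rows uniformly, and generate the later rows from $\mathbf C$ with fresh secrets and errors. Then run steps 2 and 3 of Algorithm 1. The result has law $\mathcal H_{i-1}$ if the challenge has the form (2), and law $\mathcal H_i$ if it is uniform. This proves the first claim.

For every $f$,
$$\mathcal D_f(|x|>\log n)\le\frac2{\Theta(f)}\int_{\log n-h}^\infty\varphi(x)\,dx,$$
which is negligible. A union bound gives the second claim. The same estimate allows $\mathcal D_f$ to be sampled efficiently, by keeping its $O(\log^2n)$ central points. ∎

## Appendix B. Proof of Lemma 9

The code first locates the nonzero entries coarsely, at a cost of $o(k\log n)$ nats. Their remaining address digits can then be treated as erasures, which cost half as much as errors. Reading an isolated entry from a sum and an address-weighted sum is a familiar sketching device; compare Goodrich and Mitzenmacher (2011).

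**Step 1: layout.** Choose a prime $p_0\in[e^{\sqrt{\log n}},2e^{\sqrt{\log n}}]$, and put
$$\ell=\lceil\log^4n\rceil,\qquad u=\lceil\ell(1+1/\log n)\rceil,\qquad b=\lceil\log n\rceil,$$
$$J=\lceil k'/\ell\rceil,\qquad L=\Big\lceil\frac n{J(p_0-1)}\Big\rceil .$$
Let $r$ be the least integer with $p_0^r\ge L$. Since $\ell$ and $p_0$ are $n^{o(1)}$,
$$r\to\infty,\qquad r\log p_0=(1+o(1))\log(n/k),\qquad J\ell=(1+o(1))k. \tag{5}$$

Form $J$ blocks. Each block has one cell for every $x\in\mathbb F_{p_0}\setminus\{0\}$. Each cell has $L$ slots, labelled by distinct tags $\tau\in\mathbb F_{p_0}^r$. Assign the $n$ coordinates to slots by a uniformly random injection, and store its inverse as a table.

Fix $\mathbf s$. A cell is *occupied* if it contains a nonzero entry of $\mathbf s$, and *crowded* if it contains at least two. A block is *good* if it has at most $u$ nonzero entries and their number exceeds the number of occupied cells by at most $b$. A good block has at most $b$ crowded cells, and these hold at most $2b$ nonzero entries in total.

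**Step 2: all blocks are good.** The number of nonzero entries in a block is hypergeometric with mean at most $\ell$. The Chernoff bound holds for sampling without replacement (Hoeffding, 1963), so this number exceeds $u$ with probability at most $\exp(-\frac13\log^2n)$.

Condition on the set of nonzero entries in the block, assumed to have size at most $u$, and place them one at a time. An occupied cell has fewer free slots than an unoccupied one. Each entry therefore lands in an occupied cell with conditional probability at most $u/(p_0-1)$. The probability of at least $b$ such events is at most
$$\binom ub\Big(\frac u{p_0-1}\Big)^b\le\Big(\frac{u^2}{p_0-1}\Big)^b\le\exp\big(-\tfrac12\log^{3/2}n\big).$$
By a union bound, all blocks are good with overwhelming probability. We assume this from now on.

**Step 3: the checks.** In a given block, let $s_{x,\tau}\in\mathbb F_{p_0}$ be the residue of the entry at $(x,\tau)$. Set it to zero for unused pairs. Define
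$$f_x=\sum_\tau s_{x,\tau}\in\mathbb F_{p_0},\qquad g_x=\sum_\tau s_{x,\tau}\,\tau\in\mathbb F_{p_0}^r .$$
Let $\xi_{x,\tau}$ be the element of $\mathbb F_{p_0^{r+1}}$ with coordinates $(x,\tau)$ in a fixed basis. These elements are distinct and nonzero. We record three families of sums:
$$\sum_xx^if_x\quad(0\le i<2u),$$
$$\sum_xx^ig_x\quad(0\le i<u+2b),$$
$$\sum_{x,\tau}\xi_{x,\tau}^is_{x,\tau}\quad(0\le i<6b).$$
Written in coordinates, they are linear checks over $\mathbb F_{p_0}$. By (5), their total number over all blocks is
$$J\big(2u+r(u+2b)+6b(r+1)\big)=(1+o(1))kr. \tag{6}$$

**Step 4: decoding a block.** The vector $(f_x)$ has at most $u$ nonzero entries, so Lemma 8 recovers it from the first family. Let $X$ be its support. Since $p_0>2s_{\max}$, every occupied cell that is not crowded belongs to $X$.

It follows that $(g_x)$ has at most $b$ nonzero entries outside $X$. Lemma 8, applied to each of its $r$ coordinates, recovers it from the second family.

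Form a provisional vector by placing $f_x$ at $(x,g_x/f_x)$ for each $x\in X$. This vector is correct outside the crowded cells, so it differs from $(s_{x,\tau})$ in at most $2b+b=3b$ positions. Subtract its contribution from the third family, and apply Lemma 8 to recover the difference.

We now know every entry modulo $p_0$, and hence as an integer. The table gives the original coordinates. The work is polynomial in $p_0$ and $\log n$ for each block, and so is $kn^{o(1)}$ in total.

**Step 5: packing.** Represent the coefficients of each check by integers in $\{0,\dots,p_0-1\}$. A check involves only one block, so its integer value has absolute value at most $p_0us_{\max}$. Put
$$Q=2p_0us_{\max}+1,\qquad t=\Big\lfloor\frac{\log p}{\log Q}\Big\rfloor .$$
Then $\log Q=(1+o(1))\log p_0$ and $t\to\infty$.

Each row of $\mathbf H$ combines up to $t$ checks $c_0,\dots,c_{t-1}$ into the linear form $\sum_iQ^ic_i$. Its value at $\mathbf s$ has absolute value at most $(Q^t-1)/2<p/2$. The residue modulo $p$ therefore determines that value, and its balanced base-$Q$ digits are the individual checks.

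By (5) and (6), the number of rows is at most
$$(1+o(1))\frac{kr}{t}+1=(1+o(1))\frac{k\log(n/k)}{\log p}+1 ,$$
which is (4). ∎
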